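# Sharp limits on the efficiency of time-dependent adjustment sets in nonparametric causal graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independencies in a causal graph allow variables, including past treatments, to be left out of the regressions that identify a time-dependent treatment effect. We determine how much variance this can save. We consider finite-valued variables whose conditional probabilities are all at least $\epsilon$, and fully observed graphs in which every variable has a directed path to the outcome that avoids later treatments. As $\epsilon\to0$, every valid iterated regression formula, whatever its length and conditioning sets, has worst-case asymptotic variance of order at least $\epsilon^{-\omega}$, and some formula attains this order. The exponent $\omega$ is a width of the graph, defined by d-separation and vertex-disjoint paths. The set proposed as optimal by Adenyo et al. has the best order among adjustment sets that never reuse a dropped treatment, but a set that does reuse treatments can beat it by a factor exponential in the number of treatments. Finally, we give graphs with $T+1$ treatments and at most two parents per variable for which $\omega=T$, although the efficiency bound is at most $\epsilon^{-2}$.

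## 1 Introduction

The effect of a sustained treatment is hard to estimate precisely because few individuals follow the regime throughout. If each of $T+1$ treatments agrees with the regime with probability $\epsilon$, estimators that condition on the whole treatment history can have variance of order $\epsilon^{-(T+1)}$. A causal graph may show that parts of this history can be ignored. It is then natural to ask how far the exponent can be lowered by choosing what to adjust for.

For a point treatment, a fully observed graph determines an optimal adjustment set [2, 3]. Kim et al. [4] characterize when an optimal time-independent set exists with hidden variables. For time-dependent treatments, Rotnitzky and Smucler [3] showed that there may be no optimal set among those that accumulate the history. Adenyo et al. [1] therefore allowed each regression its own conditioning set, and stated that a graphically defined set is optimal in this larger class. Discarding history is also known to reduce variance in Markov decision processes, where marginal density ratios replace products of weights [5]. That analysis takes the state variables as given.

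This paper finds the best worst-case order of variance over all choices of conditioning sets, for finite-valued variables and graphs satisfying Assumption 1 below. We allow any number of regressions in any order, so the lower bounds also cover extensions of the definition in [1]. The main step shows that every valid formula contains one that is certified by d-separation. We then locate the set of [1] relative to this limit, and show that the limit can be far from the efficiency bound. Graph widths have previously been used to bound the cost of computing an estimand [6]. Our last result is similar in spirit to the separation of model-based from model-free reinforcement learning by Sun et al. [7], which concerns exploration.

Section 2 fixes the setting. Section 3 defines the class of formulas and the width. Section 4 gives the variance comparisons and a numerical illustration, and Section 5 discusses their scope. The Appendix contains the proofs.

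## 2 Background

Let $\mathcal G$ be a directed acyclic graph (DAG) on the time-ordered variables $X_0,A_0,\dots,X_T,A_T,Y$, where each $X_t$ is a possibly empty set of vertices. The treatments $A=\{A_0,\dots,A_T\}$ take the values $\pm1$, and the regime $a$ sets them all to $1$. We call every other vertex, including $Y$, a *covariate*, and write $X$ for the set of covariates. The *family* of $v$ is $\{v\}\cup\mathrm{pa}(v)$. The set $\mathrm{an}(U)$ of ancestors of $U$ includes $U$. A directed path is *proper* if no vertex after its first is a treatment.

**Assumption 1.** Every vertex has a proper directed path to $Y$.

We make this assumption throughout. It permits time-dependent confounding and holds in both examples of [1]. It excludes covariates that affect the outcome only through treatments, or not at all.

Let $\mathcal P$ be the set of strictly positive laws that factorize according to $\mathcal G$, with covariates in arbitrary finite sets and $Y$ in a finite subset of $[-1,1]$. Let $\mathcal P_\epsilon$ consist of those with $p(v\mid\mathrm{pa}(v))\ge\epsilon$ for all vertices and values. The bound is imposed on covariates too, since otherwise they could record whether the entire regime had been followed.

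The interventional law $P^a$ is obtained by deleting the treatment factors and setting $A=a$. The target is $\mathbb E^a(Y)$. We use the standard fact that d-separation follows from separation in the moral graph of an ancestral set containing the variables concerned [8].

For a sequence $Z=(Z_0,\dots,Z_m)$ of vertex sets not containing $Y$, put $Z_{-1}=\emptyset$ and
$$
\Pi_t f=\mathbb E(f\mid Z_t\cap X,\ Z_t\cap A=1),\qquad b_{m+1}=Y,\qquad b_t=\Pi_t b_{t+1}.
$$
The sequence is *sufficient* if $b_{-1}=\mathbb E^a(Y)$ for every $P\in\mathcal P$.

**Definition 1.** The sequence $Z$ is a *time-dependent adjustment set* if $m=T$ and each $Z_t$ consists of $A_t$ and some earlier variables. It is *cumulative* if $Z_0\subseteq\dots\subseteq Z_T$. It has *no reuse* if, for each $j$, the stages $t$ with $A_j\in Z_t$ are consecutive.

This is the iterated-expectation form of Definition 2 in [1], except that we list $A_t$ as a member of $Z_t$. Cumulative sets are those of [3]. Under Assumption 1, the set $\bar O=(O_0,\dots,O_T)$ proposed in [1] reduces to
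$$
O_t=\{A_t\}\cup\{v\text{ before }A_t:\ v\text{ is a parent of a covariate after }A_t\}.
$$
Cumulative sets and $\bar O$ have no reuse.

**Example 1 (Part 1).** Let $k\ge2$ and $T=2k-1$. For $j=0,\dots,k-1$, draw the arrows
$$
A_j\to M_j\to S_{j+1},\qquad S_j\to S_{j+1},\qquad A_{k+j}\to S_{j+1},
$$
with $S_k=Y$. We measure $M_j$ just after $A_j$, $S_0$ just before $A_k$, and $S_{j+1}$ just after $A_{k+j}$. Each early treatment thus acts after a delay of $k$ periods. The set $\bar O$ carries every $M_j$ until it acts. In particular, $O_k=\{M_0,\dots,M_{k-1},S_0,A_k\}$.

## 3 Proposal

### 3.1 Extended definition of adjustment sets

We call any sequence $Z$ as above an *adjustment scheme*. Its length is unrestricted, and it need not respect the time order.

Form $\mathcal G^+$ by giving each $A_j$ a new parent $F_j$, which indicates intervention on $A_j$, and let $F=\{F_0,\dots,F_T\}$. The next definition adapts the stability condition of Dawid and Didelez [9] to sets that need not be nested.

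**Definition 2.** A scheme $W=(W_0,\dots,W_m)$ is a *separating chain* if, with $W_{-1}=\emptyset$ and $W_{m+1}=\{Y\}$,
$$
(W_{t+1}\cap X)\setminus W_t\ \perp\!\!\!\perp_{\mathcal G^+}\ F\ \mid\ W_t,\qquad t=-1,\dots,m. \tag{1}
$$
The *rank* $\rho(U)$ of a vertex set $U$ is the largest number of vertex-disjoint directed paths from $A$ to $U$, where a treatment in $U$ counts as a path. The *width* of $W$ is $\max_{t\le m}\rho(W_t)$. We write $\omega$ for the smallest width of a separating chain.

By Menger's theorem, $\rho(U)$ is also the smallest size of a set that meets every directed path from $A$ to $U$. Consequently,
$$
\rho(U)\le\rho(U')\quad\text{if $U'$ meets every proper directed path from $A$ to $U$.} \tag{2}
$$
Since (1) involves only consecutive sets, $\omega$ can be found by a finite search over subsets of the vertices.

### 3.2 Construction of a separating chain from a sufficient scheme

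A sufficient scheme need not satisfy (1). The following procedure identifies the variables on which its validity depends.

**Algorithm 1.** Set $W_{m+1}=\{Y\}$. For $t=m,\dots,-1$:

1. Put $U=W_{t+1}\cap X$ and $B=U$.
2. If the family of a covariate $c\in\mathrm{an}(U)$ contains a covariate of $B\setminus Z_t$, add that family to $B$. Repeat until $B$ no longer changes.
3. Put $W_t=B\cap Z_t$.

Stage $t$ is *active* if $W_{t+1}\cap X\not\subseteq Z_t$. Stage $m$ is always active, and $W_t=W_{t+1}\cap X$ at an inactive stage. The largest value of $\rho(W_t)$ over $t\le m$ is therefore attained at an active stage.

**Example 1 (Part 2).** Define an adjustment set $Z^*$ by
$$
Z^*_j=\{A_j\},\qquad Z^*_{k+j}=\{S_j,A_j,A_{k+j}\},\qquad j=0,\dots,k-1.
$$
It omits every $M_j$ and reuses $A_j$ when the delayed effect occurs. The set $Z^*_{k+j}$ d-separates $S_{j+1}$ from $F$, and $A_{k-1}$ d-separates $S_0$ from $F$. Hence $Z^*$ is a separating chain, and its width is $3$. Algorithm 1 keeps its last $k$ sets and empties the first $k$.

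## 4 Comparison of sufficient adjustment schemes

Let $\mu_t$ be the probability law defined by $\mu_t f=\Pi_{-1}\Pi_0\cdots\Pi_t f$, and let $\alpha_t\ge0$ be its density with respect to $P$. Along a submodel with score $h$, the derivative of $\Pi_t f$ for fixed $f$ is $\Pi_t\{(f-\Pi_t f)h\}$. By the product rule, the nonparametric influence function of $b_{-1}$ is
$$
\psi_Z=\sum_{t=-1}^m\alpha_t(b_{t+1}-b_t). \tag{3}
$$
This is an instance of the recursive representation of Chernozhukov et al. [10].

We write $\sigma_Z^2(P)=\mathbb E\psi_Z^2$. This is the nonparametric efficiency bound for the formula, and it is attained by replacing each conditional expectation with a stratum average. We write $\sigma^2_{\rm eff}(P)$ for the efficiency bound in the graphical model, so that $\sigma^2_{\rm eff}\le\sigma_Z^2$ for sufficient $Z$.

For cumulative sets, $\alpha_t$ is the usual product of inverse propensity weights. The influence function displayed in [1] uses that product for all sets, and can then differ from (3). For example, let all variables be independent, with $P(A_t=1)=\epsilon$ and $Y$ uniform on $\pm1$. The product formula gives variance $\epsilon^{-(T+1)}$ for every adjustment set, whereas $\sigma_Z^2=\epsilon^{-|Z_T\cap A|}$. Thus the product formula allows no improvement in worst-case order, and we work with (3).

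**Lemma 4.1** (Upper bound for a separating chain). *A separating chain $W=(W_0,\dots,W_m)$ of width $w$ is sufficient, and $\sigma_W^2(P)\le4(m+2)^2\epsilon^{-w}$ for every $P\in\mathcal P_\epsilon$.*

**Lemma 4.2** (Every sufficient scheme contains a separating chain). *If $Z$ is sufficient, the output $W$ of Algorithm 1 is a separating chain. Moreover, for every $P\in\mathcal P$ and $t\le m$, the law $\mu_t$ of the scheme $Z$ agrees with $P^a$ on $W_t$.*

Lemma 4.2 forces some weight in (3) to be large. This does not yet bound the variance, because the terms of (3) need not be orthogonal. The next lemma shows that they cannot always cancel.

**Lemma 4.3** (Lower bound at an active stage). *Let $\mathcal Z$ be a finite collection of sufficient schemes. There are a constant $c>0$ and, for all small $\epsilon$, laws $P_\epsilon\in\mathcal P_\epsilon$ such that*
$$
\sigma_Z^2(P_\epsilon)\ge c\,\epsilon^{-\rho(W_t\cup(Z_t\cap A))}
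$$
*for every $Z\in\mathcal Z$ and every active stage $t$ of $Z$, where $W$ is the output of Algorithm 1 for $Z$.*

These lemmas give the main result. The symbol $\asymp$ means that the ratio stays between positive constants as $\epsilon\to0$. The constants may depend on the graph and on the number of stages.

**Theorem 4.4.** *Under Assumption 1:*

1. *Every sufficient scheme $Z$ satisfies $\sup_{P\in\mathcal P_\epsilon}\sigma_Z^2(P)\ge c_Z\epsilon^{-\omega}$ for some $c_Z>0$ and all small $\epsilon$.*
2. *If a finite collection $\mathcal Z$ of sufficient schemes contains a separating chain of width $\omega$, then*
$$
\min_{Z\in\mathcal Z}\ \sup_{P\in\mathcal P_\epsilon}\sigma_Z^2(P)\ \asymp\ \sup_{P\in\mathcal P_\epsilon}\ \min_{Z\in\mathcal Z}\sigma_Z^2(P)\ \asymp\ \epsilon^{-\omega}.
$$
3. *With $\eta=\max_{v\in X}\rho(\mathrm{pa}(v))$, we have $\sup_{P\in\mathcal P_\epsilon}\sigma^2_{\rm eff}(P)\asymp\epsilon^{-\eta}$, and the upper bound holds with constant $1$.*

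By Part 2, an analyst who knows $P$ and picks the best scheme up to a given length has the same worst-case order as one who uses only the graph.

### 4.1 Optimal order among time-dependent adjustment sets

**Theorem 4.5.** *Under Assumption 1, let $\mathcal Z_0$ be the collection of sufficient time-dependent adjustment sets with no reuse, and let $\kappa=\max_t\rho(O_t)$. Then $\bar O\in\mathcal Z_0$ and*
$$
\sup_{P\in\mathcal P_\epsilon}\sigma^2_{\bar O}(P)\ \asymp\ \sup_{P\in\mathcal P_\epsilon}\ \min_{Z\in\mathcal Z_0}\sigma_Z^2(P)\ \asymp\ \epsilon^{-\kappa}.
$$
*Every sufficient cumulative set $Z$ has $\sup_{P\in\mathcal P_\epsilon}\sigma_Z^2(P)\asymp\epsilon^{-(T+1)}$.*

The exponents are therefore ordered as
$$
\eta\le\omega\le\kappa\le T+1.
$$
In Example 1 they are $3$, $3$, $k+1$ and $2k$. The set $Z^*$ satisfies Definition 1 and improves on $\bar O$ by a factor of order $\epsilon^{-(k-2)}$. For $k\ge3$, this contradicts the optimality asserted in [1, Theorem 4.4] for nonparametric efficient estimators. Theorem 4.5 gives a version of that assertion which does hold.

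In Example 1 a better adjustment set reaches the order of the efficiency bound. This is not always possible. For $T\ge2$, take a vertex $[i,j]$ for each $0\le i\le j\le T-1$, with $[i,i]=A_i$. For $i<j$, the vertex $[i,j]$ is a covariate measured between $A_j$ and $A_{j+1}$, with parents $[i,j-1]$ and $[i+1,j]$. The parents of $Y$ are $[0,T-1]$ and $A_T$. Apart from $A_T$ and $Y$, this is the pyramid that Cook [11] used to prove lower bounds on storage, and our proof borrows his path argument.

**Theorem 4.6.** *For this graph and $\epsilon\le1/(36T)$, every sufficient scheme $Z$, of any length, satisfies*
$$
\sup_{P\in\mathcal P_\epsilon}\sigma_Z^2(P)\ge(32T\epsilon)^{-T},\qquad\text{whereas}\qquad\sup_{P\in\mathcal P_\epsilon}\sigma^2_{\rm eff}(P)\le\epsilon^{-2}.
$$
*The lower bound needs only independent treatments and at most four values per covariate. Moreover, $\omega=T$, which is the largest possible value when $T\ge2$ and $Y$ has at most two parents.*

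At $\epsilon=1/(64T)$, every sufficient scheme has worst-case variance at least $2^T$, while the efficiency bound is at most $4096T^2$.

### 4.2 Numerical illustration

**Example 1 (Part 3).** The gain over $\bar O$ does not require rare treatments. Let the treatments and $S_0$ be independent and uniform on $\pm1$. Let every other covariate equal the product of its parents with probability $0.95$, and the opposite value otherwise. Put $\lambda=0.9$.

For the three sets below, the terms of (3) are uncorrelated. Each contributes $\mathbb E\alpha_t^2$ times a constant residual variance. In $\mathbb E\alpha_t^2$, a treatment in $Z_t$ gives a factor $2$, and an $M_j$ included without $A_j$ gives a factor $1+\lambda^2$. The nonzero contributions are as follows.

| Set | Stage $T-j$, for $0\le j<k$ | Stage $k-1$ |
|---|---|---|
| Full history | $2^{2k-j}\lambda^{2j}(1-\lambda^2)$ | $2^k\lambda^{2k}$ |
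| $\bar O$ | $2(1+\lambda^2)^{j+1}\lambda^{2j}(1-\lambda^2)$ | $2(1+\lambda^2)^{k-1}\lambda^{2k}$ |
| $Z^*$ | $4\lambda^{4j}(1-\lambda^4)$ | $2\lambda^{4k}$ |

Thus $\sigma^2_{\bar O}$ grows like $1.4661^k$, while $\sigma^2_{Z^*}=4-2\lambda^{4k}$ stays bounded. Formula (A4) gives $\sigma^2_{\rm eff}=2-\lambda^{4k}$. Evaluating these expressions gives the following variances.

| Number of treatments | Full history | $\bar O$ | $Z^*$ | Efficiency bound |
|---|---|---|---|---|
| 6 | 23.3 | 6.66 | 3.44 | 1.72 |
| 10 | 335 | 16.0 | 3.76 | 1.88 |
| 20 | $3.3\times10^5$ | 117 | 3.97 | 1.99 |
| 40 | $3.5\times10^{11}$ | $5.4\times10^3$ | 4.00 | 2.00 |

## 5 Conclusion

Under Assumption 1, the best worst-case order available from iterated regression is $\epsilon^{-\omega}$. What matters about a conditioning set is the number of disjoint paths that reach it from the treatments. The set of Adenyo et al. has the best order among adjustment sets with no reuse, and reuse can improve on it exponentially.

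The gap between $\omega$ and $\eta$ shows when selecting variables is not enough. If $\omega>\eta$, no choice of conditioning sets reaches the order of the efficiency bound. One must then use a different kind of estimator, such as the g-formula with each conditional probability estimated separately.

Our results concern worst-case asymptotic variance for a static regime, and do not rank schemes at every law. Without Assumption 1, Lemma 4.1 remains true. The lower bound in Theorem 4.4(1) also remains true, with $\omega$ computed on the subgraph of vertices that have a proper path to $Y$, as one sees by making the other vertices independent. We have not determined the exact exponent in that generality, or the complexity of computing $\omega$.

## Appendix

In the constructions below, the vertex $Y$ may take values in any finite set, with the outcome a real function of it. This loses no generality. Since $Y$ has no children and belongs to no $Z_t$, it can be replaced by the rescaled outcome, and doing so does not decrease any conditional probability.

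A *sign* is a variable with values $\pm1$. To *attach* it to a covariate is to make it an extra coordinate of that covariate, which the other variables ignore unless stated otherwise.

A sign can also be *shared* along a directed path of covariates. This means that each vertex copies it from its predecessor, with an error probability that tends to zero. At configurations where the copies agree, conditioning events have probability bounded away from zero, while disagreement has vanishing probability. Iterated conditional expectations at these configurations therefore converge to those for a single sign, which is observed whenever some vertex of the path is conditioned on. Hence identities that hold for all positive laws persist for shared signs.

### Proof of Lemma 4.1

We first show that, for any vertex set $U$ and any $P\in\mathcal P_\epsilon$,
$$
p^a(u)\le\epsilon^{-\rho(U)}p(u). \tag{A1}
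$$
Let $C$ be a smallest set meeting all directed paths from $A$ to $U$. Let $D$ consist of the vertices with a directed path to $U$ that is disjoint from $C$. Then $D$ contains no treatment, and $U\cup\mathrm{pa}(D)\subseteq C\cup D$.

Fix values $(c,d)$ and put $q=\prod_{v\in D}p(v\mid\mathrm{pa}(v))$. Bound the factors belonging to $C$, and sum out the remaining vertices in reverse topological order. This gives $p(c,d)\ge\epsilon^{|C|}q$ and $p^a(c,d)\le q$. Marginalizing proves (A1).

Now let the $F_j$ be independent fair indicators, where $F_j=1$ forces $A_j=1$. Conditioning on $F=0$ gives $P$, and conditioning on $F=1$ gives $P^a$. By (1), $\Pi_t f=\mathbb E^a(f\mid W_t\cap X)$ for every function $f$ of $W_{t+1}\cap X$. By induction on $t$, the law $\mu_t$ agrees with $P^a$ on $W_{t+1}\cap X$. The case $t=m$ is sufficiency.

It also follows that $\mu_t$ agrees with $P^a$ on $W_t$. Given $W_t$, it has the same conditional law as $P$. Thus $\alpha_t=p^a(W_t)/p(W_t)$, and (A1) gives $\mathbb E\alpha_t^2\le\epsilon^{-w}$. Since $|b_{t+1}-b_t|\le2$, the triangle inequality in (3) proves the bound. ∎

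### Proof of Lemma 4.2

Call a set *exact at $t$* if $\mu_t$ and $P^a$ agree on it for every positive law that factorizes according to $\mathcal G$. Call a set $U$ of covariates *regular* if every covariate in $\mathrm{an}(U)$ has a proper directed path to $U$.

We show by backward induction that $U=W_{t+1}\cap X$ is regular and exact at $t$. For $t=m$, these properties are Assumption 1 and sufficiency. Suppose that they hold at $t$.

*Step 1: the set $B$ remains exact at $t$ as it grows.* Suppose that $B$ is exact, and that the algorithm adds the family of $c$ because it contains a covariate $u\in B\setminus Z_t$. Fix a law $P$, a function $h$ of $B$, and a function $g$ of the family of $c$ with $|g|\le1$. Let $0<\lambda<1$.

Attach an independent fair sign $\xi$ to $u$. Attach to $c$ a sign $\xi'$ whose mean, given $\xi$ and the original variables, is $\lambda\xi g$. Share $\xi'$ along a proper path from $c$ to $U$, which exists by regularity. The construction respects $\mathcal G$, and $f=\lambda^{-1}\xi\xi'h$ is a function of the variables in $B$.

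The sign $\xi'$ is independent of the original variables, and $\xi$ is not conditioned on at stage $t$. Given $\xi'$ and the original variables, $\xi\xi'$ has mean $\lambda g$. Therefore
$$
\Pi_t f=\Pi_t(gh),\qquad\mathbb E^a f=\mathbb E^a(gh), \tag{A2}
$$
where the right sides are computed under the original law.

Apply exactness to $f$ and let $\lambda\to0$. Both signs become independent of the original variables, so the regressions at stages before $t$ converge to the original ones. We obtain $\mu_t(gh)=\mathbb E^a(gh)$. Such products span all functions of the enlarged set, which is therefore exact.

From now on, $B$ is the final set and $H=B\setminus Z_t$. Since $W_t\subseteq B$, the laws $\mu_t$ and $P^a$ agree on $W_t$.

*Step 2: $H$ contains no treatment.* If $A_j\in H$, positivity gives $\mu_t(A_j=1)<1$. This contradicts exactness.

*Step 3: no $u\in H$ is a parent of a treatment in $\mathrm{an}(U)$.* Otherwise, a directed path leads from $u$ through $r\ge1$ consecutive treatments to a covariate $c\in\mathrm{an}(U)$. Make the variables on this path a Markov chain of fair signs, with correlation $1/2$ between neighbours. Let $\xi$ be the sign at $u$ and $\zeta$ the sign at $c$. Share $\zeta$ along a proper path to $U$, and make everything else independent. Exactness requires
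$$
\mu_t\xi=0,\qquad\mu_t\zeta=1/2.
$$
If one of the $r$ treatments belongs to $Z_t$, then $\Pi_t\xi$ is a positive constant. If none does, then $\Pi_t\xi=2^{-r-1}\Pi_t\zeta$. In both cases $\mu_t\xi>0$, a contradiction.

*Step 4: condition (1) holds.* Consider the moral graph of $\mathrm{an}(U)\cup F$ in $\mathcal G^+$. By Steps 2 and 3, every family in this graph that meets $H$ is the family of a covariate. It is therefore contained in $B=H\cup W_t$. Hence $W_t$ separates $H$ from $F$, and $H$ contains $U\setminus W_t$.

*Step 5: the induction continues if $t\ge0$.* Put $U'=W_t\cap X$. The operator $\Pi_t$ fixes functions of $U'$, so $U'$ is exact at $t-1$.

For regularity, take a directed path from a covariate to $U'$ that contains a treatment. Let $u$ be the vertex just before its first treatment. It suffices to find a proper path from $u$ to $U'$. Since $U'\subseteq\mathrm{an}(U)$, Step 3 gives $u\notin H$. Follow a proper path from $u$ to $U$, and stop at its first vertex in $B$. That vertex is not in $H$, because $u\notin H$ and all parents of vertices in $H$ belong to $B$. It is therefore in $U'$. ∎

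### Proof of Lemma 4.3

Each covariate will have two coordinates. The first makes the weights large, and the second prevents cancellation.

*The first coordinate.* Let $0<\delta\le1/2$, and mark the vertices independently with probability $\delta$. A treatment is *on*, meaning equal to $1$, exactly when it is marked. An unmarked covariate is on exactly when all its parents are on. A marked covariate takes the opposite state. Call this law $L_\delta$.

Suppose that $k$ disjoint directed paths, each with at most $\ell$ vertices, lead from $A$ to a set $U$ not containing $Y$. If all of $U$ is on, each of these paths contains a marked vertex. This event therefore has probability at most $(\ell\delta)^k$. Under the intervention it has probability at least $(1-\delta)^N$, where $N$ is the number of covariates other than $Y$. By the Cauchy–Schwarz inequality, the density $\alpha$ of any law that agrees with $L_\delta^a$ on $U$ satisfies
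$$
\mathbb E\alpha^2\ge(1-\delta)^{2N}(\ell\delta)^{-k}. \tag{A3}
$$
Lemma 4.2 allows us to take $\alpha=\alpha_t$ and $U=W_t\cup(Z_t\cap A)$, since the treatments in $Z_t$ equal $1$ under $\mu_t$.

*The second coordinate.* A *signal law* $R$ is a positive law of the covariates that factorizes according to the subgraph they induce. Under $L_\delta\otimes R$, the weights $\alpha_t$ are those of $L_\delta$. If the outcome depends only on the second coordinate, the functions $b_t$ are those of $R$.

For a set $U$ of covariates, let $\mathcal D_t(U)\subseteq\mathbb R^{m+2}$ be the linear span of all vectors
$$
\big(f_{s+1}(x)-f_s(x)\big)_{s=-1}^m .
$$
Here $R$ ranges over signal laws, $x$ over configurations, and $f$ over functions of $U$. We set $f_s=f$ for $s>t$ and $f_s=\Pi_sf_{s+1}$ for $s\le t$. This subspace is closed, so shared signs may be used in it.

We claim that each enlargement in Algorithm 1 leaves $\mathcal D_t(B\cap X)$ unchanged. Apply the construction of Step 1 to a signal law, with $g$ and $h$ depending only on covariates. Average the vector belonging to $f=\lambda^{-1}\xi\xi'h$ over the two signs, given the original configuration $x$. By (A2), its coordinate $t$ becomes $\{gh-\Pi_t(gh)\}(x)$. As $\lambda\to0$, its earlier coordinates converge to those belonging to $gh$. The vector of $gh$ thus lies in the old subspace, which proves the claim.

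Since $\Pi_t$ fixes functions of $W_t\cap X$, it follows that
$$
\mathcal D_{t-1}(W_t\cap X)\subseteq\mathcal D_t(W_{t+1}\cap X)\subseteq\dots\subseteq\mathcal D_m(\{Y\}).
$$

Now let $t$ be active. Take $f$ to be an independent fair sign at a covariate of $W_{t+1}\setminus Z_t$. Its vector is $\pm e_t$, where $e_t$ is the unit vector at stage $t$. Hence $e_t\in\mathcal D_m(\{Y\})$.

Write $e_t$ as a finite linear combination of generating vectors. Take the product of their signal laws, and take as outcome the same linear combination of their functions. The resulting signal law $R$ has a configuration $x$ at which $b_{s+1}-b_s$ equals $1$ for $s=t$ and $0$ otherwise. At that configuration $\psi_Z=\alpha_t$, so
$$
\sigma_Z^2(L_\delta\otimes R)\ge R(x)\,\mathbb E\alpha_t^2 .
$$

*One law for the whole collection.* Take the product of these signal laws over all $Z\in\mathcal Z$ and all active stages. Add their outcomes and rescale to $[-1,1]$. Given the treatments and the first coordinates, the contributions of the different signal laws to $\psi_Z$ are independent with mean zero. Every bound above therefore persists up to a constant.

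Let $r>0$ be the smallest conditional probability of the product signal law, and put $\delta=\epsilon/r$. For small $\epsilon$, the resulting law belongs to $\mathcal P_\epsilon$, and (A3) completes the proof. ∎

### Proof of Theorem 4.4

By Lemma 4.2, the chain extracted from a sufficient scheme has width at least $\omega$. This width is attained at an active stage. Lemma 4.3 then gives the lower bounds in Parts 1 and 2, and Lemma 4.1 gives the upper bound.

For Part 3, put
$$
r_v=\frac{p^a(\mathrm{pa}(v))}{p(\mathrm{pa}(v))},\qquad d_v=\mathbb E^a(Y\mid v,\mathrm{pa}(v))-\mathbb E^a(Y\mid\mathrm{pa}(v)).
$$
The target does not depend on the treatment factors. Along a score $h$ for the factor of a covariate $v$, its derivative is $\mathbb E^a(Yh)=\mathbb E(r_vd_vh)$. The function $r_vd_v$ is itself such a score, and scores of different factors are orthogonal. Hence
$$
\sigma^2_{\rm eff}=\sum_{v\in X}\mathbb E(r_v^2d_v^2)=\sum_{v\in X}\mathbb E^a(r_vd_v^2). \tag{A4}
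$$

Under $P^a$, the $d_v$ are projections of $Y$ onto mutually orthogonal spaces. Bessel's inequality and (A1) give $\sigma^2_{\rm eff}\le\epsilon^{-\eta}$.

For the lower bound, choose $v$ attaining $\eta$. Combine $L_{4\epsilon}$ with a Markov chain of fair signs along a proper path from $v$ to $Y$, with correlation $1/2$ between neighbours. Let the outcome be the last sign. Then $d_v^2$ is a positive constant that does not depend on $\epsilon$, and (A3) applies to $r_v$. ∎

### Proof of Theorem 4.5

Write $X_{T+1}=O_{T+1}=\{Y\}$ and $O_{-1}=\emptyset$. The covariates in $O_{t+1}\setminus O_t$ belong to $X_{t+1}$. Consider the moral graph of $F$ and the variables up to $X_{t+1}$. All neighbours of $X_{t+1}$ outside that set belong to $O_t$. Thus $\bar O$ is a separating chain, and Lemma 4.1 gives its sufficiency and the upper bound.

For the lower bound we need a property of an arbitrary sufficient scheme. Let $\gamma=(v_0,\dots,v_\ell)$ be a proper path from a treatment to $Y$. Define its *positions* by $i_{m+1}=\ell$ and
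$$
i_t=\max\big(\{0\}\cup\{i:1\le i\le i_{t+1},\ v_i\in Z_t\}\big).
$$
Algorithm 1 adds the parents of every covariate in $B\setminus Z_t$, and by Step 2 every treatment in $B$ lies in $Z_t$. Backward induction therefore gives
$$
i_{t+1}\ge1\quad\Longrightarrow\quad v_{i_t}\in W_t. \tag{A5}
$$

Now let $Z\in\mathcal Z_0$. Fix $t$, and let $s$ be the smallest active stage with $s\ge t$. Then $W_s\cap X\subseteq Z_t$. Take a proper path from some $A_j$ to $O_t$, so that $j\le t$. Extend it to a proper path to $Y$ through covariates later than $A_t$. There are two cases.

- If $i_s\ge1$, then $v_{i_s}\in W_s\cap X$. This vertex precedes $A_t$, so it lies on the original path.
- If $i_s=0$, then (A5) gives $A_j\in Z_r$ for some $r\ge s$. Since $A_j\in Z_j$ and there is no reuse, $A_j\in Z_s$.

By (2), $\rho(W_s\cup(Z_s\cap A))\ge\rho(O_t)$. Lemma 4.3 gives the lower bound.

For a cumulative set, stage $T$ is active and $A\subseteq Z_T$. Lemma 4.3 thus gives a lower bound of order $\epsilon^{-(T+1)}$. The matching upper bound follows from (3), because $\alpha_t$ is a product of $t+1$ weights, each at most $1/\epsilon$. ∎

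### Proof of Theorem 4.6

*A stage of rank $T$.* Consider the directed paths from $A_0,\dots,A_{T-1}$ to $Y$. Each has $T$ edges. Let $t$ be the largest stage at which one of them, say $\gamma=(v_0,\dots,v_T)$, has position $0$. Such a stage exists because $Z_{-1}=\emptyset$. At stage $t+1$ all these paths have positive position, so (A5) applies to each. In particular, $v_0\in W_t$.

Each of the first $T-1$ edges of $\gamma$ adds one index to an interval. To an edge $[i+1,j]\to[i,j]$, associate the side path
$$
[i,i]\to[i,i+1]\to\dots\to[i,j-1].
$$
To an edge $[i,j-1]\to[i,j]$, associate
$$
[j,j]\to[j-1,j]\to\dots\to[i+1,j].
$$
Every interval on a side path contains the newly added index. That index occurs neither in $v_0$ nor on an earlier side path. The side paths and $v_0$ are therefore disjoint.

Extend a side path to $Y$ through $[i,j]$ and the rest of $\gamma$. Its position equals that of $\gamma$ for as long as it stays on their common part. At stage $t$ it has therefore left that part, and (A5) shows that $W_t$ meets the side path. We have found $T$ disjoint paths from $A$ to $W_t$, each with at most $T$ vertices.

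*The signal.* Attach to $v_1,\dots,v_T$ a Markov chain of fair signs $\xi_1,\dots,\xi_T$, with correlation $1/2$ between neighbours. Take $\xi_T$ as the outcome. The product of this signal law with $L_{4\epsilon}$ belongs to $\mathcal P_\epsilon$, and each covariate has at most four values.

If $v_i\in Z_s$, then $\Pi_s\xi_i=\xi_i$. Otherwise, let $j<i<j'$ be the nearest indices in $\{1,\dots,T\}$ whose vertices belong to $Z_s$. Put $x=2^{-(i-j)}$ and $y=2^{-(j'-i)}$, each replaced by $0$ if its index does not exist. Bayes' rule gives
$$
\Pi_s\xi_i=\frac{x(1-y^2)\xi_j+y(1-x^2)\xi_{j'}}{1-x^2y^2}.
$$
Thus every $b_s$ is a nonnegative combination of the signs. The coefficient of $\xi_j$ above is at least $3x/4\ge(3/8)^{i-j}$. By induction, for $s>t$ the coefficient of $\xi_{i_s}$ in $b_s$ is at least $(3/8)^{T-i_s}$.

If $Z_s$ contains one of $v_1,\dots,v_i$, the Markov property gives $\mathbb E\{\xi_1(\xi_i-\Pi_s\xi_i)\}=0$. Otherwise, this expectation equals $2^{-(i-1)}(1-y^2)$, which is at least $(3/8)^i$. The second case applies at $s=t$ with $i=i_{t+1}$. Consequently,
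$$
\mathbb E\{\xi_1(b_{s+1}-b_s)\}\ge0\ \text{ for all }s,\qquad\mathbb E\{\xi_1(b_{t+1}-b_t)\}\ge(3/8)^T.
$$

*The variance.* All weights are nonnegative. Given the treatments and the first coordinates, the mean of $\xi_1\psi_Z$ is therefore at least $(3/8)^T\alpha_t$. Apply Jensen's inequality and then (A3), with $N=T(T-1)/2$:
$$
\sigma_Z^2\ \ge\ \Big(\frac9{64}\Big)^T\frac{(1-4\epsilon)^{T(T-1)}}{(4T\epsilon)^T}\ \ge\ \Big\{\frac{9(1-4T\epsilon)}{256\,T\epsilon}\Big\}^T\ \ge\ (32T\epsilon)^{-T}.
$$
The last step uses $4T\epsilon\le1/9$.

Every vertex has at most two parents, so $\eta\le2$ and Theorem 4.4 gives $\sigma^2_{\rm eff}\le\epsilon^{-2}$. Comparing the lower bound with Lemma 4.1 as $\epsilon\to0$ gives $\omega\ge T$.

Finally, in any graph satisfying Assumption 1 we have $\rho(O_t)\le t+1$ for $t<T$, and $O_T=\mathrm{pa}(Y)$. If $T\ge2$ and $Y$ has at most two parents, then $\omega\le\kappa\le T$. ∎
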